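# MAXIMUM CLIQUES OF THE DUPLICATE-FREE CONTRADICTION GRAPH BECOME TREE-LIKE AT $m^{\log\log m}$ POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order-three case of a question on duplicate-free contradiction graphs was settled in [1] by a census of their cliques of size $2^m$. Over $n$ points these cliques are the partitions of $\{0,1\}^n$ into subcubes of codimension $m$. We describe the census at large order, on every domain. With logarithms to base two, the number $P(n,m)$ of such cliques satisfies

$$\log P(n,m)=(1+o(1))\,2^m\max\{\log n,\ \min(n-m,\log\log m)\log m\}$$

as $m\to\infty$, uniformly in $n>m$. In particular the leading term does not move while the domain grows from $m+\log\log m$ points to $m^{\log\log m}$ points. At the end of this plateau the typical clique changes abruptly. Before it, almost no member has a sibling, that is, another member differing from it in just one label. After it, almost every member lies in a complete mistake subtree of any prescribed constant depth. Earlier asymptotic formulas required $m$ or $n-m$ to be fixed. The proof starts from an inequality for non-neighbour traces: their sizes are most dispersed for the clique of a shattered set.

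## 1. Introduction

The contradiction graph of a class $H\subseteq\{0,1\}^X$, introduced by Alon, Moran, Schefler and Yehudayoff [3], joins two realizable samples of length $m$ when they label some point differently. Its cliques have at most $2^m$ members, and the branches of a shattered mistake tree of depth $m$ attain this bound. Campbell, Ibaibarriaga and Reyzin [2] showed that the cliques coming from shattered sets can be recognised by their non-neighbour traces. The paper [1] examines that test in the subgraph $G_m^{\neq}(H)$ of samples with $m$ distinct points.

At order three, [1] proceeds by listing all candidates. Regard samples as sets, and let $P(n,m)$ be the number of cliques of size $2^m$ in $G_m^{\neq}(\{0,1\}^n)$. The cliques of every class on $n$ points are among these. Table 1 of [1] gives

$$P(n,3)=1,\ 272,\ 4380,\ 30020,\ 132685\qquad(n=3,\dots,7).$$

The two ends of this table hold different objects. On four points the cliques are perfect matchings of the cube, while the $7!$ cliques that use seven points are all mistake trees. This suggests a question about the range in between.

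**Question 1.1.** At large order, how does the number of maximum cliques grow with the domain, and how many points are needed before a typical one looks like a mistake tree?

We answer the first part on the logarithmic scale and the second locally. All logarithms are to base two, and $\ell=\log\log m$.

**Theorem (the count; Theorem 7.1).** *As $m\to\infty$, uniformly in $n>m$,*

$$\frac{\log P(n,m)}{2^m}=(1+o(1))\cdot\begin{cases}(n-m)\log m & m<n\le m+\ell,\\ \ell\log m & m+\ell\le n\le m^{\ell},\\ \log n & n\ge m^{\ell}.\end{cases}$$

A *twig of depth $j$* consists of $2^j$ samples that share $m-j$ labeled points and continue along the branches of a complete binary tree of depth $j$. The two members of a twig of depth one are *siblings*.

**Theorem (the threshold; Theorem 8.2).** *Fix $\varepsilon>0$ and $j\ge1$, and choose one of the $P(n,m)$ cliques uniformly at random. The following hold with probability $1-o(1)$.*

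*(a) If $m+2\le n\le m^{(1-\varepsilon)\ell}$, only $o(2^m)$ members have a sibling in the clique.*

*(b) If $n\ge m^{(1+\varepsilon)\ell}$, all but $o(2^m)$ members lie in a twig of depth $j$ inside the clique.*

The double logarithm comes from the traces. Reveal each member of a clique with probability $\eta$. A sample with $t$ non-neighbours in the clique remains a candidate for an unrevealed member with probability at most $e^{-\eta t}$. For the clique of a shattered set, exchanging $j$ points of a member gives $t=2^j$, and Proposition 4.1 shows that this clique is the worst case. On a domain of polynomial size there are $m^{O(j)}$ such exchanges, so they die out near $j=\ell$.

The plateau needs more. Each of the $\ell$ points removed costs $\log m$ bits to describe, but each point added seems to cost $\log n$ bits. We show that on polynomial domains the added points have negligible total cost (Section 5). On arbitrary domains, each new point that must be named is offset by a member that becomes cheap to describe (Section 6). This is why the answer is a maximum and not a sum.

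Two boundary cases were known.

- For fixed $m$, Tarannikov [4] proved $P(n,m)\sim n^{2^m-1}$.
- For fixed $k=n-m$, the case $k=1$ is the classical count of perfect matchings. Alon, Balogh and Potapov [5] counted partitions into $k$-dimensional subcubes and single points, and asked about partitions into squares alone. Deng [6], solving a problem of Guo, Kuang and Wang, proved $P(n,m)=\big((1+o(1))\binom nk e^{1-2^k}\big)^{2^m}$ for every fixed $k\ge2$.

In their own ranges these formulas are more precise than ours. We know of no published asymptotic result when $m$ and $n-m$ both grow. At $n=2m$, for example, the elementary bounds allow anything from about $\log m$ to about $2m$ bits per member. Borrowed techniques are credited where they are used.

## 2. Preliminaries

Throughout, $N=2^m$. Asymptotic notation refers to $m\to\infty$ and is uniform in the domain and in the clique.

### 2.1. Samples, cliques, traces

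An *$m$-sample* over a finite set $X$ is a set $S$ of $m$ pairs $(x,b)\in X\times\{0,1\}$ with distinct points $x$. These points form $\operatorname{supp}(S)$. The concepts consistent with $S$ form a subcube $C(S)\subseteq\{0,1\}^X$. There are $N\binom nm$ samples over $n$ points.

Two samples *conflict at $x$* if they give $x$ opposite labels. They are *adjacent* if they conflict somewhere, or equivalently if their subcubes are disjoint. A *full clique* is a set of $N$ pairwise adjacent $m$-samples. By volume, its subcubes partition $\{0,1\}^X$ ([1], Proposition 7.1).

For a full clique $Q$ and an $m$-sample $T$, the *trace* $M_Q(T)$ is the set of members not adjacent to $T$, and $t_Q(T)=|M_Q(T)|$. Put

$$d(S,T)=|S\setminus T|,\qquad \mu(S,T)=\frac{|C(S)\cap C(T)|}{|C(T)|}.$$

Both quantities are symmetric, and $\mu(S,T)=2^{-d(S,T)}$ when $S,T$ are not adjacent. The members of $M_Q(T)$ cut $C(T)$ into $t_Q(T)$ subcubes, so

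$$\sum_{S\in Q}\mu(S,T)=1. \tag{1}$$

Twigs are defined recursively. A twig of depth $0$ is a single $m$-sample, which is its own *stem*. A twig of depth $j$ with stem $\pi$ is the union of two twigs of depth $j-1$ with stems $\pi\cup\{(x,0)\}$ and $\pi\cup\{(x,1)\}$, where $x\notin\operatorname{supp}(\pi)$. The subcubes of its members partition $C(\pi)$.

### 2.2. Two counting devices

**Lemma 2.1.** *Let $K\ge1$ and $\rho\ge0$, and let $\Delta$ be a positive integer.*

*(a) A set with at most $NK$ elements has at most $e^NK^\rho$ subsets of size at most $\rho$.*

*(b) Fix a vertex set $Y$ in a graph of maximum degree at most $\Delta$. There are at most $e^N\Delta^\rho$ vertex sets $G\supseteq Y$ such that $|G|\le N$, $|G\setminus Y|\le\rho$, and every component of the subgraph induced on $G$ meets $Y$.*

*Proof.* (a) For $v\le NK$ we have $\sum_{i\le\rho}\binom vi\le K^\rho(1+1/K)^v\le e^NK^\rho$.

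(b) Search $G$ breadth first from $Y$, using a fixed order of the vertices. Record the pairs $(p,q)$ for which the $q$-th neighbour of the $p$-th processed vertex is newly discovered. This subset of $[N]\times[\Delta]$ has size at most $\rho$ and determines $G$. Apply (a). □

### 2.3. The columns of a partition

Consider a partition of a cube into $t$ subcubes of arbitrary dimensions, and let $\mu(S)$ be the relative volume of the piece $S$. For a coordinate $x$, let $\chi_x(S)$ be $1$, $-1$ or $0$ according as $S$ fixes $x$ to $0$, fixes it to $1$, or leaves it free. Let $\delta_x$ be the total volume of the pieces fixing $x$. Call $x$ *used* if $\delta_x>0$.

**Lemma 2.2.**

*(a) For every nonempty set $Z$ of coordinates, $\sum_S\mu(S)\prod_{x\in Z}\chi_x(S)=0$. Hence the constant function and the $\chi_x$ are pairwise orthogonal in $L^2(\mu)$, and at most $t-1$ coordinates are used.*

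*(b) For every piece $S$, the sum of $\mu(S)/\delta_x$ over the coordinates fixed by $S$ is at most $1$.*

*(c) $\sum_x\delta_x\le\log t$.*

*Proof.* The sum in (a) is the mean of the character $\prod_{x\in Z}(-1)^{h(x)}$, computed piece by piece. The bound $t-1$ follows because $L^2(\mu)$ has dimension $t$. Part (b) is Bessel's inequality for the indicator of $S$, since $\|\chi_x\|^2=\delta_x$. For (c), a piece $S$ fixes $\log(1/\mu(S))$ coordinates, so $\sum_x\delta_x$ is the entropy of $\mu$. □

The orthogonality relations are well known (see [4], Lemmas 2 and 3), and the bound $t-1$ is a case of Tarsi's lemma [7].

For a full clique $Q$, let $Q_x$ be the set of members whose support contains $x$, and call $f_x=|Q_x|$ the *frequency* of $x$. The two labels divide $Q_x$ into two *sides*. The union of the subcubes of the members outside $Q_x$ is invariant under flipping coordinate $x$. Therefore:

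> (F) Flipping $x$ exchanges the unions of the two sides of $Q_x$. In particular each side has $f_x/2$ members.

For a full clique, Lemma 2.2(b) reads

$$\sum_{x\in\operatorname{supp}(S)}1/f_x\le1\qquad(S\in Q). \tag{2}$$

**Lemma 2.3.** *For every integer $c\ge2$, a full clique has $O(N\log c/c)$ points of frequency greater than $c$, with an absolute implied constant.*

*Proof.* Let $a\ge2$ be an integer and $V=\{x:f_x\le a\}$. Fixing the coordinates outside $V$ leaves a partition of $\{0,1\}^V$, say into $t$ pieces. Its largest piece fixes at most $\log t$ coordinates, and every other piece conflicts with it at one of them. Hence $t-1\le(a-1)\log t$.

The function $(t-1)/\log t$ is strictly increasing for $t>1$, and $a+1\ge2\log a$. It follows that $t\le a^2$. Applying Lemma 2.2(c) and averaging over the values outside $V$ gives $\sum_{x\in V}f_x\le2N\log a$.

So at most $2N\log(2^{i+1}c)/(2^ic)$ points have $2^ic<f_x\le2^{i+1}c$. Sum over $i\ge0$. □

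## 3. Two constructions

The first construction is the usual count of trees (compare [4], Section 3).

**Proposition 3.1.** $P(n,m)\ge\lfloor n/m\rfloor^{N-1}$.

*Proof.* Take $m$ disjoint blocks of $\lfloor n/m\rfloor$ points. Label each internal node on the $i$-th level of the complete binary tree of depth $m$ by any point of the $i$-th block. The branches form a full clique, from which the labels can be read off level by level. □

For fixed $k$ the next bound is known [5, 6]. We need it for growing $k$.

**Proposition 3.2.** *Uniformly for $1\le k\le\ell-\log\ell$,*

$$\log P(m+k,m)\ge(1-o(1))Nk\log m.$$

*Proof.* Put $r=2^k\le(\log m)/\ell$, $b=\lceil(\log m)^2\rceil$, $s=\lfloor m/b\rfloor$ and $a=2^{s-2k-1}$.

*A set with many tilings.* The cube $\{0,1\}^s$ has $2ar\binom sk$ subcubes of dimension $k$, and each meets at most $r\binom sk$ of them. Choose $a$ disjoint ones in succession. At least $ar\binom sk$ choices are available at every step, so we obtain at least $\binom sk^a$ unordered families.

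The union of such a family has $ar=2^s/(2r)$ points, and there are at most $(2er)^{ar}$ sets of that size. Hence some $U\subseteq\{0,1\}^s$ of density $1/(2r)$ has at least $\Lambda^a$ partitions into $a$ subcubes of dimension $k$, where $\Lambda=\binom sk(2er)^{-r}$. Moreover

$$\log\Lambda\ge k\log(s/k)-4kr=(1-o(1))k\log m.$$

*Filling the cube with copies of it.* Among the $m+k$ coordinates choose disjoint blocks $X_1,\dots,X_b$ of size $s$ and a further block $Z$ of size $k$. Classify a point $h$ by the least $i$ with $h|_{X_i}\in U$. On fixing the coordinates outside $X_i$, the points of class $i$ fall into disjoint copies of $U$. Tile every copy independently.

The unclassified points have density $(1-1/(2r))^b=o(1)$, and they are a union of $k$-dimensional subcubes with free set $Z$. Use those subcubes to complete the partition. The copies of $U$ hold $(1-o(1))N$ pieces, $a$ in each, so we obtain at least $\Lambda^{(1-o(1))N}$ different full cliques. □

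## 4. The sizes of the traces

The census of [1] uses the cardinalities of traces as a filter. These cardinalities obey a sharp inequality.

**Proposition 4.1.** *Let $Q$ be a full clique over $n$ points and let $\psi$ be convex on $[1,\infty)$. Summing over all $m$-samples $T$,*

$$\sum_T\psi(t_Q(T))\le N\sum_{j\ge0}\binom mj\binom{n-m}j\psi(2^j).$$

*Equality holds when the members of $Q$ share a support.*

*Proof.* We have $t_Q(T)=\sum_{S\in M_Q(T)}\mu(S,T)2^{d(S,T)}$. By (1) and Jensen's inequality,

$$\psi(t_Q(T))\le\sum_{S\in M_Q(T)}2^{-d(S,T)}\psi\big(2^{d(S,T)}\big).$$

A fixed $S$ has exactly $\binom mj\binom{n-m}j2^j$ non-neighbours $T$ with $d(S,T)=j$. Summing over $T$ gives the inequality. If the support is common, then $d(S,T)$ is constant on each trace, and Jensen's inequality is an equality. □

From now on $n_0=m^4$ and $A=5\log m$.

**Corollary 4.2.** *For a full clique $Q$ over $[n_0]$ and every $\eta>0$,*

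$$\sum_Te^{-\eta t_Q(T)}\le N(A/\eta)^A.$$

*Proof.* We have $\binom mj\binom{n_0-m}j\le m^{5j}/j!=(2^j)^A/j!$. Also $u^Ae^{-\eta u}\le(A/(e\eta))^A$ for all $u>0$, and $\sum_j1/j!=e\le e^A$. □

## 5. Containers on $m^4$ points

In this section all samples are over $[n_0]$. We cover the full cliques by a small family of small sets. Confining a structure by means of a small subset of it is the container idea of Kleitman and Winston [8]. Exposing members in random order follows Radhakrishnan [9].

### 5.1. A fingerprint

Put $\tau=\ell^3\log m$. For a set $F$ of samples, let $W(F)$ be the set of samples adjacent to every member of $F$.

**Lemma 5.1.** *There is a family $\mathfrak F$ of $2^{O(N\log m)}$ cliques such that every full clique $Q$ contains some $F\in\mathfrak F$ with the following properties:*

*(i) $|W(F)|\le N2^{O(\ell\log m)}$;*

*(ii) at most $N/m$ samples $T\in W(F)$ have $t_Q(T)>\tau$.*

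*Proof.* Let $r=\lceil\log m\rceil$. For $0\le i\le r$ put $\eta_i=2^{-i}/\ell$ and $K_i=m(A/\eta_i)^A$, so that $\log K_i=O((\ell+i)\log m)$. Let $\mathfrak F$ consist of the top terms $F_0$ of all chains of cliques $F_r\subseteq\dots\subseteq F_0$ satisfying

$$|F_i|\le2\eta_iN,\qquad |W(F_i)|\le NK_i\qquad(0\le i\le r). \tag{3}$$

*The size of $\mathfrak F$.* There are at most $Nn_0^m$ samples, and $m\eta_r\le1$. So Lemma 2.1(a) leaves $2^{O(N\log m)}$ choices for $F_r$. Since $F_i\setminus F_{i+1}\subseteq W(F_{i+1})$, it leaves at most $e^NK_{i+1}^{2\eta_iN}$ choices for $F_i$ given $F_{i+1}$. Thus

$$\log|\mathfrak F|\le O(N\log m)+\sum_{i<r}\frac{2^{1-i}N}{\ell}\,O\big((\ell+i+1)\log m\big)=O(N\log m).$$

*Finding $F$.* Give the members of $Q$ independent uniform marks in $[0,1]$, and let $F_i$ consist of those with mark at most $\eta_i$. Then

$$\Pr[T\in W(F_i)]=(1-\eta_i)^{t_Q(T)}\le e^{-\eta_it_Q(T)}.$$

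For each $i$, the first condition of (3) fails with probability at most $1/(\eta_iN)$, by Chebyshev's inequality. The second fails with probability at most $1/m$, by Corollary 4.2 and Markov's inequality.

For large $m$, the expected number of $T\in W(F_0)$ with $t_Q(T)>\tau$ is at most

$$e^{-\eta_0\tau/2}\sum_Te^{-\eta_0t_Q(T)/2}\le Ne^{-\ell^2(\log m)/2}(2A\ell)^A\le N/m^2.$$

So (ii) fails for $F_0$ with probability at most $1/m$. The failure probabilities sum to $o(1)$. Hence some choice of marks gives both (3) and (ii), and (i) is part of (3). □

### 5.2. The containers

**Proposition 5.2.** *There are $2^{O(N\sqrt\ell\log m)}$ sets of samples, each of size at most $Nm^{(1+o(1))\ell}$, such that every full clique over $[n_0]$ is contained in one of them.*

*Proof.* For each $F\in\mathfrak F$ that extends to a full clique, fix one such extension in advance. Given $Q$, take $F$ from Lemma 5.1 and let $R$ be its fixed extension. We describe the members of $Q$ as modifications of members of $R$.

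Call $T\in R$ *light* if $t_Q(T)\le\tau$. A member of $R$ either lies in $F\subseteq Q$, and then has trace of size one, or lies in $W(F)$. So all but at most $N/m$ members of $R$ are light. For $x\notin\operatorname{supp}(T)$, write $\delta_x(T)$ for the quantity $\delta_x$ of the partition that $Q$ induces on $C(T)$. The pieces of that partition have volumes $\mu(S,T)$.

*Homes.* We use the standard coupling by exponential clocks. Let $E_T$, $T\in R$, be independent exponential variables of mean one. The *home* of $S\in Q$ is the non-neighbour $T\in R$ minimising $E_T/\mu(S,T)$, and $\xi_S$ is the minimum value. These ratios are independent exponential variables with rates $\mu(S,T)$, and the rates sum to one by (1) for $R$. Hence $\mathbb E\xi_S=1$, and the home of $S$ is $T$ with probability $\mu(S,T)$.

Put $j=\lceil\log(\tau\ell)\rceil=(1+o(1))\ell$. Call $S$ *ordinary* if its home $T$ is light and $d(S,T)\le j$, and *exceptional* otherwise. By (1) for $Q$, the expected number of exceptional members is at most

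$$N/m+N\tau2^{-j}\le2N/\ell.$$

*Lists.* For $T\in R$, let $B(T)$ be the set of points outside $\operatorname{supp}(T)$ that occur in an ordinary member with home $T$. This set is empty unless $T$ is light, so $|B(T)|\le\tau$ by Lemma 2.2(a). We claim that

$$\mathbb E\sum_{T\in R}|B(T)|\le3N\sqrt\ell. \tag{4}$$

Put $\theta=\ell^{-1/2}$, and divide the pairs $(T,x)$ with $x\in B(T)$ into two kinds.

The first kind has $E_T\le\theta\delta_x(T)$. This event has probability at most $\theta\delta_x(T)$. By Lemma 2.2(c), the expected number of pairs of the first kind is at most $N\theta\log\tau$.

Charge each remaining pair to an ordinary $S$ with home $T$ and $x\in\operatorname{supp}(S)$. Since $E_T=\xi_S\mu(S,T)$, we have

$$\mu(S,T)/\delta_x(T)>\theta/\xi_S.$$

By Lemma 2.2(b), $S$ is charged at most $\xi_S/\theta$ times. So the expected number of pairs of the second kind is at most $N/\theta$. As $\log\tau=(1+o(1))\ell$, this proves (4).

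*The container.* By Markov's inequality we can fix the clocks so that at most $6N/\ell$ members are exceptional and $\sum_T|B(T)|\le9N\sqrt\ell$. Take the exceptional members, together with every sample obtained from some $T\in R$ by replacing at most $j$ entries with labeled points of $B(T)$. This set contains $Q$, and its size is at most

$$N+N(2m\tau+1)^j=Nm^{(1+o(1))\ell}.$$

It is determined by three pieces of data, which we count with Lemmas 5.1 and 2.1(a).

- The fingerprint $F$ has $2^{O(N\log m)}$ possible values, and it determines $R$.
- The lists form a subset of $R\times[n_0]$, with at most $e^Nn_0^{9N\sqrt\ell}$ possible values.
- The exceptional members form a subset of $F\cup W(F)$, with at most $e^N\big(2^{O(\ell\log m)}\big)^{6N/\ell}$ possible values.

The product is $2^{O(N\sqrt\ell\log m)}$. □

## 6. Every domain: the unfolding

Now let $n$ be arbitrary. A clique may reuse one point in unrelated places. We first separate such uses, and then map the resulting clique at random into $[n_0]$.

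### 6.1. Unfoldings and types

Put $c=\lceil\sqrt\ell\rceil$. Call two distinct samples *close* if $d(S,S')\le c$. This defines the *closeness graph* on any set of samples.

For each full clique $Q$ over $[n]$, fix a forest $\Phi$ consisting of one spanning tree in each component of its closeness graph. An *unfolding* of $Q$ is a full clique $\hat Q$ that uses every point of a set $\hat X$, together with a map $\nu:\hat X\to[n]$, such that:

- replacing each point $x$ by $\nu(x)$ maps $\hat Q$ bijectively onto $Q$;
- the two ends of every edge of $\Phi$, read in $\hat Q$ through this bijection, are close.

The map $\nu$ is necessarily injective on each support. The clique $Q$, over its used points, is an unfolding of itself, and every unfolding has $|\hat X|<N$ by Lemma 2.2(a).

Fix an unfolding with $L=|\hat X|$ as large as possible, and let $J$ be the number of components of the closeness graph of $\hat Q$. We call $(L,J)$ the *type* of $Q$. A *link at $x$* is a pair of members of $\hat Q_x$ that conflict only at $x$ or form an edge of $\Phi$.

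**Lemma 6.1.**

*(a) For every $x\in\hat X$, the links at $x$ connect $\hat Q_x$.*

*(b) $L+J\le(1+o(1))N$.*

*(c) At most $2(N-J)$ members of $Q$ are close to another member of $Q$.*

*Proof.* (a) Otherwise, in the members of one component, replace $x$ by a new point $x'$ with $\nu(x')=\nu(x)$. A pair whose only conflict was at $x$ lies within a component, so it still conflicts. Every other pair has a conflict elsewhere. Distances along edges of $\Phi$ do not change, because two ends that both contain $x$ lie in the same component. We obtain an unfolding with $L+1$ points, a contradiction.

(b) Suppose that $f_x\le c$ in $\hat Q$ and that $S,S'$ conflict only at $x$. Let $T$ be $S$ with its label at $x$ reversed. Then $S'\in M_{\hat Q}(T)$, and $M_{\hat Q}(T)\subseteq\hat Q_x$ by (F). Lemma 2.2(a), applied inside $C(T)$, gives $d(S',T)\le c-1$. So $S$ and $S'$ are close.

Thus every link at $x$ is a close pair, and by (a) the set $\hat Q_x$ lies in one component of the closeness graph. Consequently the columns $\chi_x$ with $f_x\le c$ and the indicators of the $J$ components are nonzero and pairwise orthogonal. There are therefore at most $N-J$ such points $x$. By Lemma 2.3 there are $o(N)$ others.

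(c) The forest $\Phi$ lies in the closeness graph of $\hat Q$, so it has at most $N-J$ edges. These edges cover every member of $Q$ that is close to another. □

### 6.2. Counting the cliques of one type

**Proposition 6.2.** *The number of full cliques over $[n]$ of type $(L,J)$ is at most*

$$n^{L+o(N)}\,m^{\ell(J+o(N))}.$$

*Proof.* Let $Q$ have this type. In $\hat Q$, select a spanning tree of links for each $x\in\hat X$, and a spanning tree of each component of the closeness graph. Counted with multiplicity, at most $(m+1)N$ edges are selected.

*A map into $[n_0]$.* Let $\kappa:\hat X\to[n_0]$ be uniformly random. Call a member *bad* if $\kappa$ is not injective on its support, and *good* otherwise. Call a pair of members *broken* if $\kappa$ is not injective on the union of their supports. A member is bad with probability at most $m^2/(2n_0)$, and a pair is broken with probability at most $2m^2/n_0$. So for large $m$ we can fix $\kappa$ with

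$$\#\{\text{broken selected edges}\}+m\cdot\#\{\text{bad members}\}\le3N/m. \tag{5}$$

Let $G$ be the set of images of good members. These are $m$-samples over $[n_0]$, and distinct good members have adjacent images.

The set $G$ extends to a full clique over $[n_0]$. Indeed, the sets $\{z\in\{0,1\}^{n_0}:z\circ\kappa\in C(S)\}$, for $S\in\hat Q$, are disjoint and cover the cube. Each is empty or a subcube of codimension at most $m$, and for good $S$ it is the subcube of the image of $S$. Subdivide those of smaller codimension. Hence $G$ lies in a container of Proposition 5.2.

*Describing $G$.* Close good members have close images. Deleting the broken edges from the selected closeness forest leaves at most $J+3N/m$ trees. Each is a single bad member or consists of good members. So the closeness graph of $G$ has at most $J+3N/m$ components.

Specify a container, one member of each component, and then the rest of $G$. The closeness graph on all samples over $[n_0]$ has degree at most

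$$\Delta=(2mn_0+1)^c=2^{O(\sqrt\ell\log m)}.$$

By Lemma 2.1, the number of possible sets $G$ is at most

$$2^{O(N\sqrt\ell\log m)}\cdot e^Nm^{(1+o(1))\ell(J+3N/m)}\cdot e^N\Delta^N=m^{\ell(J+o(N))}.$$

Specify also the set $\Phi'$ of images of the unbroken edges of $\Phi$. It consists of at most $N$ of the at most $N\Delta$ close pairs in $G$. This contributes a factor $e^N\Delta^N=m^{o(\ell N)}$.

*Restoring the points.* From $G$ and $\Phi'$ construct a graph on the *occurrences* $(T,i)$, where $T\in G$ and $i\in\operatorname{supp}(T)$. Join $(T,i)$ to $(T',i)$ if $T,T'$ conflict only at $i$ or form an edge of $\Phi'$. Each occurrence comes from a unique pair $(S,x)$ with $S$ good, $x\in\operatorname{supp}(S)$ and $\kappa(x)=i$.

Joined occurrences come from the same point $x$. For an edge of $\Phi'$, this holds because the pair is unbroken. In the other case the preimages $S,S'$ conflict at some point $y$. Their images then conflict at $\kappa(y)$, so $\kappa(y)=i$, and both occurrences come from $y$.

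Conversely, every unbroken link at $x$ gives a joined pair of occurrences. The selected link trees and (5) therefore show that the occurrence graph has at most $L+3N/m$ components. Specifying $\nu(x)$ once for each component determines all members of $Q$ that come from good members. This can be done in at most $n^{L+3N/m}$ ways.

At most $3N/m^2$ members of $Q$ remain, by (5). They are chosen among at most $Nn^m$ samples, in at most $e^Nn^{3N/m}$ ways. Multiplying the estimates proves the proposition. □

## 7. The count

**Theorem 7.1.** *As $m\to\infty$, uniformly in $n>m$,*

$$\log P(n,m)=(1+o(1))\,N\max\{\log n,\ \min(n-m,\ell)\log m\}.$$

*Proof.* Put $k=n-m$.

*Lower bound.* The function $P(n,m)$ is nondecreasing in $n$. So Proposition 3.2, applied with $\min(k,\lfloor\ell-\log\ell\rfloor)$, gives

$$\log P(n,m)\ge(1-o(1))N\min(k,\ell)\log m.$$

This suffices when $k\le\ell$, because then $\log n=(1+o(1))\log m$. It also suffices when $k>\ell$ and $n\le m^\ell$. For $n>m^\ell$ use Proposition 3.1, since then $\log\lfloor n/m\rfloor=(1-o(1))\log n$.

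*Upper bound.* For $k\le\ell$, Lemma 2.1(a) gives $P(n,m)\le e^N\binom nk^N\le e^Nn^{kN}$, which suffices. For $k>\ell$, sum Proposition 6.2 over the at most $N^2$ types. By Lemma 6.1(b), the result is at most $\max(n,m^\ell)^{(1+o(1))N}$. □

## 8. The threshold

### 8.1. Cliques that use almost $2^m$ points

Tarannikov proved that a full clique using exactly $N-1$ points is a tree ([4], Corollary 2 and Theorem 7). We need a stable form of this fact.

**Lemma 8.1.** *Let $j\ge1$ and $a\ge2^j$ be integers, and let $Q$ be a full clique using $L$ points. The number of members lying in no twig of depth $j$ inside $Q$ is*

$$O_j\big(a^3(N-L)+N\log a/a\big).$$

*Proof.* Call a used point *rare* if $f_x\le a$. By (2), a member has at most $a$ rare points. Say that distinct points $x,y$ *cross* if $Q_x\cap Q_y\ne\emptyset$ and neither of $Q_x,Q_y$ lies inside one side of the other.

*Few members contain crossing rare points.* Let $x,y$ cross, and let $w$ be the component of $\chi_x\chi_y$ orthogonal to $\chi_x$ and $\chi_y$. We claim that $w\ne0$.

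If $Q_x=Q_y$, then $\chi_x\chi_y$ is already orthogonal to both columns, so $w=\chi_x\chi_y\ne0$. Otherwise we may assume $Q_x\not\subseteq Q_y$. Suppose that $\chi_x\chi_y=\alpha\chi_x+\beta\chi_y$. Evaluating on $Q_x\setminus Q_y$ gives $\alpha=0$. Then $\chi_x=\beta$ throughout $Q_y$, and $\beta\neq0$ because the two sets meet. This puts $Q_y$ inside a side of $Q_x$, a contradiction.

The vector $w$ is supported on $Q_x\cup Q_y$, and by Lemma 2.2(a) it is orthogonal to all $L$ columns. Take a maximal family of crossing rare pairs whose sets $Q_x\cup Q_y$ are disjoint. Their vectors $w$ are linearly independent, so the family has at most $N-L$ pairs and covers at most $2a(N-L)$ members.

By maximality, a member containing a crossing rare pair shares a rare point with a covered member. There are therefore at most $2a^3(N-L)$ such members.

*Most members have frequencies $2,4,\dots,2^j$.* Suppose that $S$ contains no crossing rare pair, and list its rare points $x_1(S),x_2(S),\dots$ by increasing frequency. Each $Q_{x_i}$ lies in a side of $Q_{x_{i+1}}$. So the frequencies at least double at each step, and $f_{x_i}\ge2^i$. Call such an $S$ *regular* if $x_1,\dots,x_j$ exist and $f_{x_i}=2^i$ for all $i\le j$. Call every other member of $Q$ *irregular*.

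Let $\sigma(S)$ be the sum of $1/f_x$ over the rare points of $S$. By (2), $\sigma(S)\le1$ for every member. Suppose that $S$ is irregular and has no crossing rare pair. Frequencies are even, so for some $i\le j$ the point $x_i$ is missing or has frequency at least $2^i+2$. Hence

$$\sigma(S)\le1-\Big(\frac1{2^i}-\frac1{2^i+2}\Big)\le1-4^{-j}.$$

On the other hand, $\sum_S\sigma(S)$ is the number of rare points, which is at least $L-O(N\log a/a)$ by Lemma 2.3. The number of irregular members is thus at most

$$2a^3(N-L)+4^j\big(N-L+O(N\log a/a)\big). \tag{6}$$

*Regular members form twigs.* We show by induction on $1\le i\le j$ that if $f_x=2^i$ and all members of $Q_x$ are regular, then $Q_x$ is a twig of depth $i$.

First, each side of $Q_x$ is a twig of depth $i-1$. For $i=1$ the sides are single members. For $i>1$, take $S$ in the given side. Then $x=x_i(S)$, and $Q_{x_{i-1}(S)}$ is a subset of that side with $2^{i-1}$ members. So it is the whole side, and the induction hypothesis applies. By (F), the stems of the two sides differ only in the label of $x$. This completes the induction.

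A regular member $S$ outside all twigs of depth $j$ must therefore share the point $x_j(S)$ with an irregular member. By (2), an irregular member has at most $2^j$ points of frequency $2^j$, so it accounts for at most $4^j$ such $S$. Together with (6), this proves the lemma. □

### 8.2. The theorem

**Theorem 8.2.** *Fix $\varepsilon>0$ and $j\ge1$, and let $Q$ be a uniformly random full clique over $[n]$. With probability $1-o(1)$:*

*(a) If $m+2\le n\le m^{(1-\varepsilon)\ell}$, only $o(N)$ members have a sibling in $Q$. If moreover $n\ge m+\ell$, only $o(N)$ members are within distance $\sqrt\ell$ of another member.*

*(b) If $n\ge m^{(1+\varepsilon)\ell}$, all but $o(N)$ members lie in a twig of depth $j$ inside $Q$.*

*Proof.* Let $\gamma>0$ be an arbitrarily small constant.

(a) Suppose first that $n\ge m+\ell$. By Proposition 6.2 and Lemma 6.1(b), the number of cliques of type $(L,J)$ has logarithm at most

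$$\big((1-\varepsilon)(N-J)+J+o(N)\big)\ell\log m.$$

For $J\le(1-\gamma)N$ this is at most $(1-\varepsilon\gamma+o(1))N\ell\log m$. By Theorem 7.1, all such types together have probability $o(1)$. For the other types, Lemma 6.1(c) shows that at most $2\gamma N$ members are close to another. Siblings are close, so both assertions follow.

Now let $2\le k=n-m<\ell$. The sibling relation on samples has degree $m$. If more than $2\gamma N$ members of $Q$ have a sibling, this relation divides $Q$ into $q\le(1-\gamma)N$ components. By Lemma 2.1, at most $e^{2N}n^{kq}m^{N-q}$ full cliques have $q$ components. Since $k\ge2$, we have $kq+N-q\le(1-\gamma/2)kN$. Comparison with Theorem 7.1 again gives probability $o(1)$.

(b) Here the number of cliques of type $(L,J)$ has logarithm at most

$$\Big(L+\frac{N-L}{1+\varepsilon}+o(N)\Big)\log n,$$

while $\log P(n,m)=(1+o(1))N\log n$. So $L\ge(1-\gamma)N$ with probability $1-o(1)$.

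Apply Lemma 8.1 to the unfolding $\hat Q$. The fraction of its members outside twigs of depth $j$ is $O_j(a^3\gamma+\log a/a)$. This can be made arbitrarily small by choosing first $a$ and then $\gamma$. Finally, $\nu$ is injective on each support, so it carries twigs of $\hat Q$ to twigs of $Q$ of the same depth. □

## 9. What remains open

*The critical window.* Theorem 7.1 covers $n=m^{(1+o(1))\ell}$, but Theorem 8.2 does not. Locating the change inside this window would require the second-order term of $\log P(n,m)$ on the plateau.

*Whole trees.* Theorem 8.2(b) concerns any fixed number of bottom levels. It does not say how large $n$ must be before a random full clique is a mistake tree all the way up to the root.

## 10. Verification

None of the proofs relies on a computation, and none has been machine-checked. The results quoted from [1]–[7] serve as context and are not assumed in the arguments.

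As a control by hand on Proposition 4.1, take $m=2$ and $n=4$. The star clique of [1], with one unused point, has four traces of size $1$, twelve of size $2$ and eight of size $3$. A clique with a common support has four of size $1$, sixteen of size $2$ and four of size $4$. Both lists sum to $52$, as linear $\psi$ requires, and their sums of squares are $124$ and $132$.
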